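# The Price of Individual Indices in High Dimensional Dynamic Portfolio Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Lian and Zhang (2022) describe the returns of $p$ assets by a $q$-factor model whose coefficients are functions of an asset-specific index. They pool both the indices and the functions by homogeneity pursuit. This paper finds the largest gain in rate that either kind of pooling can bring to portfolio allocation.

The loss is the relative excess risk of a minimum variance or Markowitz portfolio, formed from $n$ observations at a given interior state. We assume $q\ge2$ bounded Markov factors whose risk can be hedged, identifiable indices, functions of Hölder smoothness $s>1$, and independent Gaussian GARCH(1,1) errors with enough moments. The upper bounds also need either $p\ge n^{s/(s+1)}$ or known conditional factor moments. With individual indices, the minimax rate is
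$$p\,(pn)^{-2s/(2s+1)}+p\,\big(pn^{(q+1)/2}\big)^{-2s/(2s+q)}$$
whenever this tends to zero, whether or not the functions are homogeneous. The second term disappears when the indices are common within large, separated groups. Thus unknown indices, which cost nothing in rate for a single regression, bring the dimension $q$ back once $p\gg n^{s-1/2}$. They reduce the number of assets that can be allocated consistently from $o(n^{2s})$ to $o(n^{s+s/q})$.

## 1 Introduction

### 1.1 Motivation

Guo et al. (2017) built dynamic covariance matrices from a factor model whose loadings depend on one index of the lagged factors. Ke et al. (2022), following Lian et al. (2021), gave each asset its own index and assumed that indices and functions fall into a few unknown groups. For twice differentiable functions and $p=O(n^b)$ with $b<1$, they showed that finding the groups improves the nonparametric term of the squared entropy loss from $n^{-4/5}$ to $(pn)^{-4/5}$, up to logarithms. Their motivating application is portfolio allocation, for which their evidence is numerical. We ask how good any portfolio can be in this model, and which part of the homogeneous structure it needs.

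The theory of single index models suggests that the indices are the harmless part. An index is estimable at rate $n^{-1/2}$ (Härdle and Stoker, 1989; Hristache et al., 2001). The regression function is then estimable at the one dimensional rate of Stone (1980); see Gaïffas and Lecué (2007) and, for pointwise adaptation, Lepski and Serdyukova (2014). These results concern one regression. Work on estimation error in large factor portfolios, such as Goldberg et al. (2018) and Ding et al. (2021), treats constant loadings.

We show that the indices are in fact the part that matters. A hedged portfolio has variance of order $1/p$, so its factor exposure must be known to within $o(p^{-1/2})$. That exposure is an average of $p$ single index functions. Averaging removes noise, and the right bandwidth $h$ shrinks as $p$ grows. Each index, however, remains uncertain by $n^{-1/2}$. Once $h<n^{-1/2}$, only observations within distance $h\sqrt n$ of the current state can be placed along the index to precision $h$. The problem becomes $q$ dimensional again.

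Our main result is a lower bound showing that no procedure escapes this effect, even when the assets are known to share a few functions. Under the conditions in Appendix A, we also construct portfolios that attain the bound with no logarithmic loss. The first term of the rate is $p$ times Stone's rate for $pn$ observations. To our knowledge, the second term and the resulting thresholds are new. The nearest ideas we know are in deconvolution, where regressor errors or random shifts with a fixed law blur a curve (Fan and Truong, 1993; Bigot and Gadat, 2010). Here the blur is the uncertainty in a root-$n$ estimable parameter, and it vanishes at the point of interest.

### 1.2 The models

We observe factors $X_0,\dots,X_n\in\mathbb R^q$ and returns $Y_t=(y_{1t},\dots,y_{pt})^T$, $1\le t\le n$. With $\bar X_t=(1,X_t^T)^T$ and $\bar a_i=(a_{i0},\dots,a_{iq})^T$, the model is
$$y_{it}=\bar X_t^T\bar a_i(X_{t-1}^T\beta_i)+\epsilon_{it},\qquad|\beta_i|=1,\tag{1.1}$$
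$$\epsilon_{it}=\sigma_{it}\nu_{it},\qquad\sigma_{it}^2=\alpha_{i0}+\alpha_{i1}\epsilon_{i,t-1}^2+\gamma_i\sigma_{i,t-1}^2.\tag{1.2}$$
Replacing $(\beta_i,\bar a_i(\cdot))$ by $(-\beta_i,\bar a_i(-\,\cdot))$ changes nothing, and we impose no sign convention. For a large constant $M$, we consider two kinds of homogeneity, each with an unknown partition.

**(F)** The functions $a_{ij}$ take at most $M$ distinct forms, each shared by at least $p/M$ pairs $(i,j)$.

**(I$_\tau$)** The assets fall into groups of size at least $p/M$. In group $l$, $|\beta_i-\beta_{(l)}|\le\tau$, where the unit vectors $\beta_{(l)}$ satisfy $|\beta_{(l)}\pm\beta_{(l')}|\ge1/M$ for $l\ne l'$.

Fix a state $x$. Probabilities are conditional on $X_n=x$ unless stated otherwise. Let $(a_0,A)$ be the $p\times(q+1)$ matrix with rows $\bar a_i(x^T\beta_i)^T$, and let $D=\mathrm{diag}(\sigma^2_{i,n+1})$. Let $\mu_x$ and $\Sigma_x$ be the conditional mean and covariance of $X_{n+1}$. Given the whole past, $Y_{n+1}$ has mean and covariance
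$$\mu=a_0+A\mu_x,\qquad\Sigma=A\Sigma_xA^T+D.$$
A portfolio is a vector $w$ with $w^T\mathbf 1=1$. All results hold for each of the following two problems, with $V=w^{*T}\Sigma w^*$.

* *Minimum variance.* The oracle $w^*$ minimises $w^T\Sigma w$. The loss is $L(w)=(w-w^*)^T\Sigma(w-w^*)/V$, which equals $w^T\Sigma w/V-1$. Put $Z=(\mathbf 1,A)$.
* *Markowitz.* The oracle minimises $w^T\Sigma w$ subject to $w^T\mu=\zeta$. The loss is $L(w)=\{(w-w^*)^T\Sigma(w-w^*)+(w^T\mu-\zeta)^2\}/V$. Put $Z=(\mathbf 1,a_0,A)$.

**Remark 1.** Together, (F) and (I$_0$) give the structure of Ke et al. (2022) for the mean, with balanced and separated groups. Allowing $\tau>0$ will show how exact the homogeneity of the indices has to be.

**Remark 2.** Factor risk *can be hedged* when $p^{-1}Z^TZ$ is well conditioned, as we assume. This requires more than $q$ distinct loading vectors. It therefore excludes the two-group simulation design of Ke et al. (2022).

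## 2 Estimation procedure

For minimum variance, put $b=(1,0^T)^T$ and $\Pi=(0,I_q)$. For Markowitz, put $b=(1,\zeta,0^T)^T$ and $\Pi=(0,-\mu_x,I_q)$. With $\Omega=\Pi^T\Sigma_x^{-1}\Pi$, Appendix A shows that
$$w^*=D^{-1}Z(Z^TD^{-1}Z+\Omega)^{-1}b.\tag{2.1}$$
We estimate $Z$ twice, from different periods, and take
$$\widehat w=\widetilde D^{-1}\widetilde Z(\widehat Z^T\widetilde D^{-1}\widetilde Z+\widetilde\Omega)^{-1}b.\tag{2.2}$$
Here $\widetilde\Omega=\Omega$ if $\mu_x$ and $\Sigma_x$ are known, and $\widetilde\Omega=0$ otherwise. The first column of $\widehat Z$ is $\mathbf 1$ and the first row of $\widetilde\Omega$ is zero, so $\widehat w^T\mathbf 1=1$. If the inverse does not exist, we use equal weights.

For $0\le\tau\le n^{-1/2}$, define
$$h_0=(pn)^{-\frac1{2s+1}},\qquad\eta=\max(h_0,\tau),\qquad h=\Big(\frac{\eta^{q-1}}{pn}\Big)^{\frac1{2s+q}},\qquad r=\frac h\eta,\qquad N=nhr^{q-1}.\tag{2.3}$$
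Then $h_0\le h\le\eta$, $r=\min(1,h/\tau)$ and $pNh^{2s}=1$.

Let $l_*$ be the least integer with $s^{l_*}\ge2$. We use successive time blocks $T_1$, $T_{2,0},\dots,T_{2,l_*-1}$, $T_3,\dots,T_6$. The blocks and the gaps between them have lengths of order $n$, and $T_6$ ends at $n$. Below, $C_0$ and $C_1$ are sufficiently large constants.

### 2.1 Local fits

Let $\mathbb B$ be the closed unit ball, which is the support of the factors, and let $k$ be the largest integer below $s$. For a convex body $W\subset\mathbb B$ and a block $T$, put $T_W=\{t\in T:X_{t-1}\in W\}$. Call $W$ *regular* if
$$\#T_W\le C_0\,n\,\mathrm{vol}(W),\qquad\sum_{t\in T_W}\{\bar X_t^TP(X_{t-1})\}^2\ge C_0^{-1}n\,\mathrm{vol}(W)\sup_W|P|^2$$
for all polynomials $P:\mathbb R^q\to\mathbb R^{q+1}$ of degree at most $k$. The *fit* $\widehat P_i$ minimises $\sum_{t\in T_W}\{y_{it}-\bar X_t^TP(X_{t-1})\}^2$ over these polynomials. It is zero if $W$ is not regular. Write
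$$W(z_0,v,h,r)=\{z\in\mathbb B:\ |(z-z_0)^Tv|\le h,\ |z-z_0|\le r\}.$$

### 2.2 Estimation of the indices and of $Z$

**Stage 1 (Initial Estimation).** Choose $\varrho<1$ so that $|\bar a'(u)-\bar a'(0)|\le1/(4M)$ for $|u|\le\varrho$ and all functions allowed by (C3). Fix a smooth probability density $K$ supported in $\{|z|\le\varrho\}$. Let $\mathcal R$ consist of the maps $F(z)=\bar a(z^T\beta)$, where $|\beta|=1$ and the components of $\bar a$ are $M$-Lipschitz and bounded by $M$. Choose $(q+1)\times q$ matrices $\omega_t$, with $|\omega_t|\le C_1$, to minimise
$$\Lambda=\sup_{F\in\mathcal R}\Big|\frac1{\#T_1}\sum_{t\in T_1}\omega_t\,\bar X_t^TF(X_{t-1})+\int F(z)\nabla K(z)^Tdz\Big|.$$
Let $(\tilde v_i,\tilde\beta_i)$ be the leading pair of singular vectors of $\widetilde\Gamma_i=(\#T_1)^{-1}\sum_{t\in T_1}\omega_ty_{it}$.

**Stage 2 (Pooling the Indices).** If (I$_\tau$) is not assumed, skip this stage, take $\hat\beta_i=\tilde\beta_i$, and set $\tau=n^{-1/2}$ in (2.3).

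Otherwise, link $i$ and $i'$ when $\min_\pm|\tilde\beta_i\pm\tilde\beta_{i'}|\le1/(2M)$. In each connected component $S$, let $\beta^{[0]}$ be the estimate for its first member. Change the signs of the pairs $(\tilde v_i,\tilde\beta_i)$ so that $\tilde\beta_i^T\beta^{[0]}\ge0$. Put $\eta_l=\max(\eta,n^{-s^l/2})$. For $l<l_*$, compute the fits on $W(0,\beta^{[l]},\eta_l,1)$ from $T_{2,l}$, and set
$$\beta^{[l+1]}=g/|g|,\qquad g=(\#S)^{-1}\sum_{i\in S}\nabla(\tilde v_i^T\widehat P_i)(0).$$
Keep $\beta^{[l]}$ if $g=0$. Finally, take $\hat\beta_i=\beta^{[l_*]}$ for $i\in S$.

**Stage 3 (Final Estimation).** Let $j_i$ be the least integer $j\ge0$ such that $2^jh\le r$ and $W(x,\hat\beta_i,2^jh,r)$ is regular for $T_3$. Estimate $\bar a_i(x^T\beta_i)$ by the value at $x$ of the fit on this window, or by zero if there is no such $j$. This gives $\widehat Z$. Repeating the calculation on $T_4$, and truncating the entries to $[-M,M]$, gives $\widetilde Z$.

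### 2.3 Estimation of $D$

Cut $\mathbb B$ into $\lceil n^{1/(2s+1)}\rceil$ slabs of equal width orthogonal to $\tilde\beta_i$. Fit each slab on $T_4$ and truncate the values to $[-M,M]$, obtaining a function $\check a_i$ on $\mathbb B$. Put $\tilde\epsilon_{it}=y_{it}-\bar X_t^T\check a_i(X_{t-1})$.

For $\vartheta=(\alpha_0,\alpha_1,\gamma)$, let $\Psi(\vartheta)$ list the stationary means of $\epsilon_t^2$ and of $\epsilon_t^2\epsilon_{t-l}^2$, $l=0,1,2$. Let $\widetilde\Psi_i$ list the corresponding means of the residuals in $T_5$. Choose $\tilde\vartheta_i$ to minimise $|\Psi(\vartheta)-\widetilde\Psi_i|$ over the parameter set $\Theta$. The diagonal entries of $\widetilde D$ are
$$\tilde\sigma_i^2=\frac{\tilde\alpha_{i0}}{1-\tilde\gamma_i}+\tilde\alpha_{i1}\sum_{t\in T_6}\tilde\gamma_i^{\,n-t}\tilde\epsilon_{it}^2 .$$

**Remark 3.** Several ingredients are borrowed. Formula (2.2) is a split-sample instrumental variable estimator (Angrist and Krueger, 1995). Stage 1 combines average derivatives (Härdle and Stoker, 1989) with balancing weights (Hirshberg and Wager, 2018). Narrowing windows along an estimated index goes back to Hristache et al. (2001). Undersmoothing before averaging is used by Zhang et al. (2015), and moment estimation of GARCH parameters by Kristensen and Linton (2006).

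## 3 Asymptotic properties

Let $\mathcal P$ be the class of models satisfying (C1)–(C4) in Appendix A. Let $\mathcal P_F$ and $\mathcal P_I(\tau)$ be its subclasses satisfying (F) and (I$_\tau$). Throughout, $q\ge2$, $s>1$, and $p\to\infty$ with $n$. The tolerance $\tau\in[0,n^{-1/2}]$ may depend on $n$. Define
$$\psi(\tau)=\frac1N=p\max\Big\{(pn)^{-\frac{2s}{2s+1}},\ \Big(\frac{\tau^{q-1}}{pn}\Big)^{\frac{2s}{2s+q}}\Big\}.$$

**Theorem 1 (Lower bound).** *There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_w\ \sup_{P\in\mathcal P_F\cap\mathcal P_I(\tau)}P\big\{L(w)\ge c\min(1,\psi(\tau))\big\}\ge\frac13,$$
*where the infimum is over all portfolios computed from the data. This remains true when the law of the factors and the partitions are known, and all assets have the same known GARCH parameters.*

**Theorem 2 (Individual indices).** *Assume (C5) and $\psi(n^{-1/2})\to0$. Uniformly over $\mathcal P$, the portfolio (2.2) without Stage 2 satisfies*
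$$L(\widehat w)=O_p\{\psi(n^{-1/2})\}.$$

**Theorem 3 (Grouped indices).** *Assume (C5) and $\psi(\tau)\to0$. Uniformly over $\mathcal P_I(\tau)$, the portfolio (2.2) with Stage 2 satisfies*
$$L(\widehat w)=O_p\{\psi(\tau)\}.$$

Neither upper bound assumes homogeneity of the functions or of the GARCH parameters, while the lower bound grants both. Under (C5), the three theorems therefore determine the minimax rate at every tolerance $\tau$ for which $\psi(\tau)\to0$.

**Remark 4.** The same effect appears in pure estimation. When $\psi(\tau)\to0$, the minimax error over $\mathcal P_I(\tau)$ for the average $p^{-1}\sum_i\bar a_i(x^T\beta_i)$ has order $h^s$. The same holds over $\mathcal P$ with $\tau=n^{-1/2}$. The lower bound is Steps 1 and 2 of Appendix B. The upper bound is the proof of (C.3) with $\widetilde D^{-1}\widetilde Z$ replaced by $\mathbf 1$.

## 4 Portfolio allocation

Call a portfolio consistent over a class if its loss tends to zero in probability, uniformly over that class. Taking $\tau=0$ and $\tau=n^{-1/2}$ in Theorems 1–3 gives the following.

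**Corollary 1.** *Under (C5), a consistent portfolio exists exactly in the range shown below, and in that range the minimax rate is as shown.*

| Class | Minimax rate | Range |
|---|---|---|
| $\mathcal P$ or $\mathcal P_F$ | $p(pn)^{-\frac{2s}{2s+1}}+p(pn^{(q+1)/2})^{-\frac{2s}{2s+q}}$ | $p=o(n^{s+s/q})$ |
| $\mathcal P_I(0)$ or $\mathcal P_F\cap\mathcal P_I(0)$ | $p(pn)^{-\frac{2s}{2s+1}}$ | $p=o(n^{2s})$ |

The ratio of the two rates has order
$$\max\big(1,\ p/n^{s-1/2}\big)^{\frac{2s(q-1)}{(2s+1)(2s+q)}}.$$
Under our assumptions, this has three consequences.

1. For $s=2$ and $p\le n$, the smoothness and dimensions studied by Ke et al. (2022), all four classes have rate $p^{1/5}n^{-4/5}$. The factor $p^{4/5}$ that homogeneity pursuit gains in their covariance bound has no counterpart in the minimax portfolio loss.
2. For $s=2$ and three factors, pooling the indices starts to improve the rate at $p=n^{3/2}$. It is indispensable from $p=n^{8/3}$ on, and it remains sufficient for $p=o(n^4)$. For $s<3/2$, it improves the rate already at some $p\ll n$.
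3. Approximate homogeneity achieves the rate of exact homogeneity if and only if $\tau=O(h_0)$. At the other end, knowing that all indices lie within $n^{-1/2}$ of one vector gives no improvement in rate over unrestricted indices.

## 5 Conclusion

In a hedgeable single index factor market, the portfolio rate depends on homogeneity only through the indices. Individual indices change the rate beyond $n^{s-1/2}$ assets and rule out consistency from $n^{s+s/q}$ assets on.

These are worst-case rates at a given state, and the least favourable functions depend on that state. We make no claim about loss averaged over states, and pooling the functions may still improve constants. The procedure uses $s$, $M$, $\Theta$ and $\tau$, and is designed to establish attainability.

## Appendix A. Assumptions and notations

The quantities $q\ge2$, $s>1$, $\zeta$ and $x$, with $|x|\le1/2$, are fixed. The constant $M$ is sufficiently large in terms of $q$ and $s$.

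**(C1)** $\{X_t\}$ is a stationary Markov chain on $\mathbb B$ with transition density between $1/M$ and $M$.

**(C2)** The $\nu_{it}$ are independent $N(0,1)$ variables, independent of the factors, and (1.2) is stationary. The parameters $\vartheta_i$ lie in a nonempty compact set $\Theta\subset(0,\infty)^3$. On $\Theta$, $E(\alpha_1\nu^2+\gamma)^d<1$ for a fixed integer $d\ge\max(4,2s)$.

**(C3)** On $[-1,1]$, the derivatives of each $a_{ij}$ of orders $0,\dots,k$ are bounded by $M$, and the $k$th is $(s-k)$-Hölder with constant $M$. To identify the indices, $|\bar a_i'(0)|\ge1/M$.

**(C4)** The smallest eigenvalue of $p^{-1}Z^TZ$ is at least $1/M$.

**(C5)** Either $p\ge n^{s/(s+1)}$, or $\mu_x$ and $\Sigma_x$ are known.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_j$ for the $L^j$ norm. The constants $c,C>0$ and $\rho\in(0,1)$ depend only on the fixed quantities and may change from line to line.

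**The oracle.** Put $G=p^{-1}(Z^TD^{-1}Z+\Omega)$, $\lambda=p^{-1}G^{-1}b$ and $w=D^{-1}Z\lambda$. Then $Z^Tw=b-\Omega\lambda$. This shows that $w$ satisfies the constraints and that
$$A^Tw=-p^{-1}\Sigma_x^{-1}\Pi G^{-1}b.\tag{A.1}$$
Hence $\Sigma w=Z\lambda-A\Pi\lambda$, which equals $\lambda_1\mathbf 1$ in the first problem and $\lambda_1\mathbf 1+\lambda_2\mu$ in the second. These are the Lagrange conditions. So $w=w^*$, which proves (2.1), and $V=b^T\lambda$.

The variables $\sigma_{i,n+1}^{-2}$ are independent and bounded, with means at least $c$. Also, (C1) gives $cI\preceq\Sigma_x\preceq CI$. By (C4) and Chebyshev's inequality, the event $\mathcal G=\{cI\preceq G\preceq CI\}$ has probability $1-O(1/p)$. On $\mathcal G$ we have $V\asymp1/p$, and
$$cp\,|A^T(w-w^*)|^2\le L(w)\le Cp\,\{|Z^T(w-w^*)|^2+|D^{1/2}(w-w^*)|^2\}.\tag{A.2}$$

**The factors.** Conditioning on $X_n=x$ multiplies the density of $(X_0,\dots,X_{n-1})$ by at most $M^2$. Upper bounds for nonnegative variables not involving $X_n$ may therefore be proved under the stationary law.

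**The errors.** For $t>u$, iteration of (1.2) writes $\sigma_{it}^2$ as a nonnegative function of $\nu_{i,u+1},\dots,\nu_{i,t-1}$ plus
$$\sigma^2_{i,u+1}\prod_{l=u+1}^{t-1}(\alpha_{i1}\nu_{il}^2+\gamma_i).$$
By (C2), $\|\epsilon_{it}^2\|_d\le C$. Moreover, $\epsilon_{it}^2$ is within $C\rho^{t-u}$, in $L^d$, of a function of the innovations after time $u$. Let $t$ lie in a block, and let $0\le\Upsilon\le C$ depend only on the factors and on earlier blocks. Because of the gaps,
$$E(\Upsilon\epsilon_{it}^{2j})\le C\,E\Upsilon+Ce^{-cn},\qquad j\le d.\tag{A.3}$$
The signs of the innovations are independent and do not enter the variances. So, for coefficients $\ell_{it}$ that do not depend on the signs in a block $T$,
$$E\Big|\sum_i\sum_{t\in T}\ell_{it}\epsilon_{it}\Big|^2=\sum_i\sum_{t\in T}E(|\ell_{it}|^2\epsilon_{it}^2).\tag{A.4}$$

## Appendix B. Proof of Theorem 1

**Lemma 1.** *Let $f$ be the density of $(\epsilon_1,\dots,\epsilon_n)$ for one asset, given $\sigma_1$. For $j\ge1$ and $v_1,\dots,v_j\in\mathbb R^n$, its directional derivatives satisfy*
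$$\int\frac{(\mathrm D^jf[v_1,\dots,v_j])^2}{f}\le C_j\prod_{l=1}^j|v_l|^2,$$
*with $C_j$ independent of $n$ and $\sigma_1$.*

*Proof.* As a function of the errors, $\sigma_t^2$ equals $S_t=c_t+\alpha_1\sum_{l=1}^{t-1}\gamma^{l-1}\epsilon_{t-l}^2$, where $c_t\ge\alpha_0$. Put
$$|v|_t^2=v_t^2+\alpha_1\sum_{l=1}^{t-1}\gamma^{l-1}v_{t-l}^2.$$
Since $\alpha_1+\gamma<1$, we have $\sum_t|v|_t^2\le2|v|^2$. By Cauchy–Schwarz, $|\mathrm DS_t[v]|\le CS_t|v|_t$ and $|\mathrm D^2S_t[v,v']|\le CS_t|v|_t|v'|_t$. Higher derivatives of $S_t$ vanish. Thus $Q_t=-\frac12(\log S_t+\epsilon_t^2/S_t)$ satisfies
$$|\mathrm D^jQ_t[v_1,\dots,v_j]|\le C(1+\nu_t^2)\prod_l|v_l|_t.$$
Now $\log f=\sum_tQ_t+\text{const}$. For $j\ge2$, summing over $t$ bounds every fixed $L^m$ norm of $\mathrm D^j\log f[v_1,\dots,v_j]$ by $C\prod_l|v_l|$. For $j=1$, the terms
$$\mathrm DQ_t[v]=-\nu_tv_t/\sigma_t+\tfrac12(\nu_t^2-1)\,\mathrm DS_t[v]/S_t$$
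are martingale differences, and Burkholder's inequality gives the same bound. Finally, $\mathrm D^jf/f$ is a sum, over partitions of $\{1,\dots,j\}$, of products of derivatives of $\log f$. Apply Hölder's inequality. ∎

**Step 1: the models.** If $N<1$, increase $h$ until $nh\min(1,h/\tau)^{q-1}=1$, and redefine $r=\min(1,h/\tau)$ and $N=1$. In all cases,
$$h\to0,\qquad1\le N\le n,\qquad N^{-1}=\min(1,\psi(\tau)),\qquad pNh^{2s}\ge1.$$
Put $\delta=c_*(pN)^{-1/2}\le c_*h^s$, with $c_*$ small.

Write $x=u_0\beta_0$, where $u_0=|x|$ and $|\beta_0|=1$. Let $J=\lceil q/2\rceil$. Choose a smooth $\Phi$, supported in $(-1,1)$, that equals $u^J/J!$ on $[-\frac12,\frac12]$. Then $\phi=\Phi^{(J)}$ equals one on that interval.

Let $\mathbf e_0,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^{q+1}$, and let $\mathbf c_i$ run cyclically through $0,\mathbf e_0,\dots,\mathbf e_q$. For $0\le\theta\le1$, set
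$$\bar a_i(u)=\mathbf c_i+u\,\mathbf e_0+\theta\delta\,\phi\Big(\frac{u-u_0}h\Big)\mathbf e_1 .$$
Fix any factor law satisfying (C1) and any common $\vartheta\in\Theta$.

If $h\ge\tau$, take $\beta_i=\beta_0$. If $h<\tau$, take $\beta_i=\beta(\xi_i)$, where
$$\beta(\xi)=(1-\tau^2|\xi|^2)^{1/2}\beta_0+\tau\xi .$$
The $\xi_i$ are drawn independently from the density $\pi(\xi)\propto(\frac14-|\xi|^2)_+^{2J}$ on $\beta_0^\perp\cong\mathbb R^{q-1}$. In this second case $r=h/\tau$ and $N=n\tau r^q\ge1$, so
$$r^{-q}\le n\tau,\qquad\tau^2/h\le\tau(n\tau)^{1/q}\le n^{-(q-1)/(2q)}\to0.\tag{B.1}$$

For large $n$, every realisation belongs to $\mathcal P_F\cap\mathcal P_I(\tau)$. Indeed, there are at most six distinct functions, $|\beta_i-\beta_0|\le\tau$, and $\delta\le c_*h^s$ gives (C3). By (B.1), $x^T\beta_i=u_0+o(h)$. The vectors $\bar a_i(x^T\beta_i)$ are thus, up to $o(1)$, a common bounded translate of the vertices of a simplex, which gives (C4). Moreover,
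$$A_{i1}=c_{i1}+\theta\delta\quad\text{exactly},\tag{B.2}$$
where $c_{i1}=\mathbf e_1^T\mathbf c_i$.

**Step 2: the information about $\theta$.** Add the initial variances $\sigma_{i1}^2$ to the data. Given these and the factors, the assets are independent. Let $I_i(\theta)$ be the conditional Fisher information in asset $i$, with $\xi_i$ integrated out. We claim that there is an event $\mathcal A$, depending only on the factors, such that
$$P(\mathcal A)\ge0.95,\qquad E\{1_{\mathcal A}I_i(\theta)\}\le C\delta^2N,\tag{B.3}$$
with $C$ independent of $c_*\le1$. If $h\ge\tau$, this follows from Lemma 1 with $j=1$. The derivative of the mean vector has entries $O(\delta)$, and the expected number of nonzero entries is $O(nh)=O(N)$.

Suppose $h<\tau$. Decompose $X_{t-1}=U_t\beta_0+V_t$ with $V_t\perp\beta_0$, and put
$$\chi_t(\xi)=\frac{X_{t-1}^T\beta(\xi)-u_0}h=\frac{U_t(1-\tau^2|\xi|^2)^{1/2}-u_0}h+\frac{V_t^T\xi}r .\tag{B.4}$$
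By (B.1), each derivative of positive order of the first term on the right is $o(1)$. The mean vector of asset $i$ has entries
$$m_t(\xi)=\bar X_t^T\mathbf c_i+X_{t-1}^T\beta(\xi)+\theta v_t(\xi),\qquad v_t(\xi)=\delta X_{t1}\phi(\chi_t(\xi)).$$

We first bound the derivatives of $m$. The function $v_t$ vanishes on the support of $\pi$ unless $|U_t-u_0|\le2\tau$. Let $\mathcal A$ be the event that there are at most $Cn\tau$ such $t$. Markov's inequality gives $P(\mathcal A)\ge0.95$ for large $C$. On $\mathcal A$, for multi-indices with $1\le|\alpha|\le J$, we use $2J\le q+1$, $s>1$ and (B.1) to get
$$|\partial^\alpha v|^2\le Cn\tau\,h^{2s}r^{-2J}\le Cn\tau^3r^{1-q}\le Cn^2\tau^4\le C.$$
The term $X_{t-1}^T\beta(\xi)$ contributes at most $Cn\tau^2\le C$ to the squared norm. Therefore
$$|\partial^\alpha m(\xi)|\le C\quad\text{on }\mathcal A,\qquad1\le|\alpha|\le J.\tag{B.5}$$

The mixture density is $f_\theta(y)=\int\pi(\xi)f(y-m(\xi))\,d\xi$, and
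$$\partial_\theta f_\theta(y)=-\sum_t\int v_tF_t\,d\xi,\qquad F_t(\xi)=\pi(\xi)\,(\partial_tf)(y-m(\xi)).$$
We now integrate by parts, as in the method of non-stationary phase, in a direction that depends on $t$.

Suppose $|V_t|\ge r$, and let $\partial$ denote differentiation in $\xi$ along $V_t/|V_t|$. By (B.4), $\partial\chi_t=|V_t|/r+o(1)$. The function $1/\partial\chi_t$ and its derivatives up to order $J$ are therefore $O(r/|V_t|)$. For $\mathcal L=(\partial\chi_t)^{-1}\partial$, we have $\phi(\chi_t)=\mathcal L^J\Phi(\chi_t)$. Since $F_t$ is $C^J$ with compact support, $\mathcal L^J$ may be moved onto $F_t$. This gives
$$\int v_tF_t=\sum_{|\alpha|\le J}\int v_{\alpha,t}\,\partial^\alpha F_t,\qquad|v_{\alpha,t}(\xi)|\le C\delta\,1\{|\chi_t(\xi)|\le1\}\min(1,r/|V_t|)^J,\tag{B.6}$$
where the $v_{\alpha,t}$ do not depend on $y$. If $|V_t|<r$, then (B.6) holds with the single term $v_{0,t}=v_t$.

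Write $v_\alpha=(v_{\alpha,t})_{t\le n}$. By the product and chain rules, $\sum_tv_{\alpha,t}\partial^\alpha F_t$ is a sum of boundedly many terms
$$H(\xi,y)=\pm\,\partial^{\alpha'}\pi(\xi)\;\mathrm D^{j+1}f(y-m(\xi))\,[v_\alpha,\partial^{\alpha^{(1)}}m,\dots,\partial^{\alpha^{(j)}}m].$$
Here $0\le j\le J$, $|\alpha'|\le J$ and $1\le|\alpha^{(l)}|\le J$. Our choice of $\pi$ gives $(\partial^{\alpha'}\pi)^2\le C\pi$. On $\mathcal A$, Cauchy–Schwarz, Lemma 1 and (B.5) yield
$$\int\frac{(\int H\,d\xi)^2}{f_\theta(y)}\,dy\le\iint\frac{H^2}{\pi(\xi)f(y-m(\xi))}\,dy\,d\xi\le C\int_{|\xi|\le1/2}|v_\alpha(\xi)|^2d\xi .$$
For fixed $\xi$ and $V_t$, the condition $|\chi_t|\le1$ confines $U_t$ to an interval of length at most $3h$. The density of $X_{t-1}$ is bounded, and $2J>q-1$. Hence
$$E|v_\alpha(\xi)|^2\le C\delta^2nh\int_{\mathbb R^{q-1}}\min(1,r/|z|)^{2J}dz\le C\delta^2nhr^{q-1}.$$
This proves (B.3).

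Conditionally, the total variation distance between $\theta=0$ and $\theta=1$ is at most $\frac12\int_0^1\{\sum_iI_i(\theta)\}^{1/2}d\theta$. Since $p\delta^2N=c_*^2$, the distance between the two laws of the data is at most $0.05+Cc_*$. Choose $c_*$ so that this is at most $0.1$.

**Step 3: from a portfolio to a test.** Compute $Z^\circ$ and the residuals as if $\theta=0$ and $\beta_i=\beta_0$. Run (1.2) on these residuals, starting from $\sigma_{i1}^2$, to obtain $D^\circ$. Define $G^\circ$ from $Z^\circ$ and $D^\circ$. Let $g^\circ$ be the right side of (A.1) with $G^\circ$ in place of $G$. All these quantities are functions of the data.

The residuals and the entries of $Z^\circ$ are in error by at most $C(\delta+\tau)$. So are the conditional standard deviations, by the triangle inequality applied to the expression for $S_{n+1}^{1/2}$ in Lemma 1. Thus $|G^\circ-G|\le C(\delta+\tau)$. On $\mathcal G$,
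$$|g^\circ-A^Tw^*|\le C(\delta+\tau)/p=o(\delta),$$
because $\delta\ge c_*(pn)^{-1/2}\ge c_*\tau p^{-1/2}$.

Given any portfolio $w$, put $\hat\theta=(g_1^\circ-\sum_iw_ic_{i1})/\delta$. By (B.2) and $w^T\mathbf 1=1$, on $\mathcal G$ we have
$$\delta\,|\hat\theta-\theta|=|g_1^\circ-(A^Tw)_1|\le|A^T(w-w^*)|+o(\delta).$$
By Step 2, for one of $\theta=0,1$, the event $|\hat\theta-\theta|\ge1/2$ has probability at least $0.45$. On its intersection with $\mathcal G$, (A.2) gives $L(w)\ge cp\delta^2=cc_*^2/N$. The probability of this intersection is at least $0.45-O(1/p)$ on average over the $\xi_i$, and hence for some fixed values of them. ∎

## Appendix C. Proofs of Theorems 2 and 3

Write $\psi=\psi(\tau)$, with $\tau=n^{-1/2}$ for Theorem 2. Since $\psi(0)\le\psi\to0$, we have $N\to\infty$, $nh_0\to\infty$ and $p=o(n^{2s})$.

**Lemma 2.** *Let $W$ be determined by the blocks before $T$, and suppose $n\,\mathrm{vol}(W)\ge N_0$ for a nonrandom $N_0$.*

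*(i) $W$ fails to be regular with probability at most $Ce^{-cN_0}$.*

*(ii) There are boundedly many points $z_j\in W$ such that $\sup_W|P|\le C\max_j|P(z_j)|$ for every polynomial of degree at most $k$.*

*(iii) Let $P_i$ be the Taylor polynomial of degree $k$ of $z\mapsto\bar a_i(z^T\beta_i)$ at $z_0\in W$. If $W$ is regular, then $\widehat P_i-P_i=B_i+\sum_{t\in T}\ell_t\epsilon_{it}$, where*
$$\sup_W|B_i|\le C\sup_{z\in W}|(z-z_0)^T\beta_i|^s,\qquad\sup_{z\in W}\sum_t|\ell_t(z)|^2\le\frac C{\max(1,N_0)}.$$
*The polynomials $\ell_t$ depend only on $W$ and the factors.*

*Proof.* By John's theorem, an affine image of $W$ lies between the balls of radii $1$ and $q$ about the origin. Affine maps preserve degrees, so equivalence of norms gives (ii).

In these coordinates, choose finitely many interior points of $\mathbb B\times\mathbb B$ whose values determine every function $(z,z')\mapsto(1,z'^T)P(z)$. By continuity, there are small disjoint balls about these points with the following property. For any choice of one point from each ball, the squared values sum to at least $c\sup_W|P|^2$. The preimages of the balls in $W\times\mathbb B$ have volumes of order $\mathrm{vol}(W)$.

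Under the stationary law, the probability that $(X_{t-1},X_t)$ lies in a given set, conditionally on the past up to $t-2$, is within a factor $M^2$ of the set's volume. The numbers of visits at even times and at odd times are therefore stochastically bounded above and below by binomial variables. Apply Chernoff's bounds to the preimages and to $W\times\mathbb B$. This gives (i) for large $C_0$.

On a regular window, the fit to any response vector $y$ indexed by $T_W$ satisfies
$$\sup_W|\widehat P|\le C\{n\,\mathrm{vol}(W)\}^{-1/2}|y|\le C\max_t|y_t|.$$
Regularity also forces $n\,\mathrm{vol}(W)\ge1/C_0$. The first inequality then bounds the weights. The fit reproduces $P_i$, so the second inequality, applied to the Taylor remainder, bounds $B_i$. ∎

**Lemma 3.** *With suitable signs for the $\beta_i$, $\|\tilde\beta_i-\beta_i\|_{2d}\le Cn^{-1/2}$. In both theorems,*
$$p^{-1}\sum_i|\hat\beta_i-\beta_i|^{2s}=O_p(\eta^{2s}).\tag{C.1}$$

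*Proof.* Let $f_2$ be the stationary density of $(X_{t-1},X_t)$, and let $\Xi=\int_{\mathbb B}(1,z^T)^T(1,z^T)\,dz$. The weights
$$\omega_t^\circ=-\Xi^{-1}\bar X_t\nabla K(X_{t-1})^T/f_2(X_{t-1},X_t)$$
are feasible in Stage 1. With these weights, the process inside $\Lambda$ is centred under the stationary law.

By (C1), the chain converges geometrically in total variation, uniformly in its starting point. Azuma's inequality for the Doob martingale then shows that the increments of the process are sub-Gaussian, with scale $Cn^{-1/2}\sup|F-F'|$. The class $\mathcal R$ contains zero and has uniform-norm entropy at most $C/\varepsilon$. Dudley's entropy bound shows that $\sqrt n\Lambda$ has bounded moments of every fixed order. The minimising weights can only reduce $\Lambda$.

Put $v_i=\int\bar a_i'(z^T\beta_i)K(z)\,dz$. Integration by parts gives $v_i\beta_i^T=-\int\bar a_i(z^T\beta_i)\nabla K(z)^Tdz$. The weights depend only on the factors, so Burkholder's inequality for the error term gives $\|\widetilde\Gamma_i-v_i\beta_i^T\|_{2d}\le Cn^{-1/2}$. By the choice of $\varrho$,
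$$|v_i|\ge3/(4M),\qquad v_i^T\bar a_i'(0)/|v_i|\ge1/(2M).$$
Wedin's perturbation bound for singular vectors now gives, after orienting $\beta_i$,
$$\|\tilde\beta_i-\beta_i\|_{2d}+\big\|\tilde v_i-v_i/|v_i|\big\|_{2d}\le Cn^{-1/2}.$$
This proves the first claim, and (C.1) for Theorem 2.

Under (I$_\tau$), all these errors are below any fixed small constant with probability $1-O(pn^{-d})\to1$. On that event, the components in Stage 2 are the true groups. Within a group $S$, the oriented indices differ by at most $2\tau$, and $\kappa_i=\tilde v_i^T\bar a_i'(0)$ lies in $[c,C]$.

We show by induction that $\max_{i\in S}|\beta^{[l]}-\beta_i|=O_p(\eta_l)$. This holds for $l=0$. At step $l$, the window $W$ has volume of order $\eta_l\ge h_0$, so it is regular with probability tending to one. Put $Q=(\#S)^{-1}\sum_{i\in S}\tilde v_i^T(\widehat P_i-P_i)$, with $z_0=0$. Lemma 2, (A.3) and (A.4) give
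$$\sup_W|Q|=O_p\{\eta_l^s+(pn\eta_l)^{-1/2}\}=O_p(\eta_l^s).$$
The window contains a centred segment of half-length $\eta_l$ along $\beta^{[l]}$. It also contains centred segments of half-length one in all orthogonal directions. Markov's inequality for polynomial derivatives gives
$$\nabla Q(0)=O_p(\eta_l^{s-1})\,\beta^{[l]}+O_p(\eta_l^s).$$
Also, $\nabla(\tilde v_i^TP_i)(0)=\kappa_i\beta_i$. Let $\bar\kappa$ be the mean of the $\kappa_i$ over $S$. Since $s>1$, uniformly in $i\in S$,
$$g=\{\bar\kappa+o_p(1)\}\beta_i+O_p(\tau+\eta_l^s).$$
Normalising completes the induction, because $\max(\tau,\eta_l^s)\le\eta_{l+1}$. Finally, $\eta_{l_*}=\eta$ for large $n$, since $h_0\ge1/n$. ∎

**Lemma 4.** *$E(\tilde\sigma_i^2-\sigma^2_{i,n+1})^2\le C\varepsilon_n$, where $\varepsilon_n=n^{-2s/(2s+1)}\le\psi$.*

*Proof.* For $t\in T_5\cup T_6$, put $e_{it}=\tilde\epsilon_{it}-\epsilon_{it}$. This variable is bounded and depends only on the factors and on the blocks up to $T_4$. Under the stationary law, the density of $X_{t-1}$ given those blocks is bounded. Let $K_n$ be the number of slabs. Lemmas 2 and 3, with (A.3) and (A.4), give
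$$Ee_{it}^2\le C\sum_W\mathrm{vol}(W)\Big\{e^{-cn\,\mathrm{vol}(W)}+\frac1{n\,\mathrm{vol}(W)}+K_n^{-2s}+n^{-s}\Big\}\le C\varepsilon_n.\tag{C.2}$$

Drop the subscript $i$. The approximation preceding (A.3), with $d\ge4$, shows that $\epsilon_t^2$ and $\epsilon_t^2\epsilon_{t-l}^2$ have geometrically decaying autocovariances. Their sample means thus have variance $O(1/n)$. Moreover,
$$|\tilde\epsilon_t^2-\epsilon_t^2|^2+|\tilde\epsilon_t^2\tilde\epsilon_{t-l}^2-\epsilon_t^2\epsilon_{t-l}^2|^2\le C(e_t^2+e_{t-l}^2)(1+\epsilon_t^6+\epsilon_{t-l}^6).$$
By (A.3) and (C.2), $E|\widetilde\Psi-\Psi(\vartheta)|^2\le C\varepsilon_n$.

Put $\varphi=\alpha_1+\gamma$ and $R_l=\mathrm{cov}(\epsilon_t^2,\epsilon_{t-l}^2)$. Taking moments in (1.2) gives $R_1\ge2\alpha_1\alpha_0^2$ and
$$\varphi=\frac{R_2}{R_1},\qquad\alpha_0=(1-\varphi)E\epsilon_t^2,\qquad2\alpha_1^2=(1-\varphi^2)\Big\{1-\frac{3(E\epsilon_t^2)^2}{E\epsilon_t^4}\Big\}.$$
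Hence $\Psi$ has a Lipschitz inverse on $\Psi(\Theta)$, and $E|\tilde\vartheta-\vartheta|^2\le C\varepsilon_n$.

Finally, $\sigma^2_{n+1}=\alpha_0/(1-\gamma)+\alpha_1\sum_{t\le n}\gamma^{n-t}\epsilon_t^2$. Apart from a remainder that is exponentially small in $L^2$,
$$|\tilde\sigma^2-\sigma^2_{n+1}|\le C\sum_{t\in T_6}\rho^{n-t}(|\tilde\vartheta-\vartheta|+|e_t|)(1+\epsilon_t^2).$$
Minkowski's inequality and (A.3) complete the proof. ∎

*Proof of Theorems 2 and 3.* Consider Stage 3 on either block. The window with label $j$ has $n\,\mathrm{vol}(W)\ge c2^jN$. By Lemma 2(i), $E(2^{2sj_i};\,j_i\text{ exists})\le C$. The probability that $j_i$ does not exist is at most $Ce^{-cnr^q}$. This is $O(h^{2s})$, because $nr^q=N/\eta\ge n^{1/(2s+1)}$ and $h\ge1/n$.

The error in row $i$, before truncation, is a bias plus $\sum_t\ell_{it}\epsilon_{it}$, where $\sum_t|\ell_{it}|^2\le C/N$. The bias is at most $C(2^{j_i}h+r|\hat\beta_i-\beta_i|)^s$ when $j_i$ exists, and at most $C$ otherwise. By (C.1) and $r\eta=h$, the average squared bias is $O_p(h^{2s})$. By (A.3) and (A.4), each noise term has second moment $O(1/N)$. Hence $p^{-1}|\widetilde Z-Z|^2=O_p(\psi)$.

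The rows of $\widetilde D^{-1}\widetilde Z$ are bounded and do not depend on the signs of the innovations in $T_3$. Use Cauchy–Schwarz for the bias, and (A.4) followed by (A.3) for the noise. This gives
$$R:=p^{-1}(\widehat Z-Z)^T\widetilde D^{-1}\widetilde Z=O_p\{h^s+(pN)^{-1/2}\}=O_p(h^s).\tag{C.3}$$
In particular, $p|R|^2=O_p(\psi)$. All true and estimated variances are bounded below, so Lemma 4 gives
$$\Delta^2:=p^{-1}|D^{1/2}(\widetilde D^{-1}\widetilde Z-D^{-1}Z)|^2\le Cp^{-1}\{|\widetilde Z-Z|^2+|\widetilde D-D|^2\}=O_p(\psi).$$

Put $\widehat G=p^{-1}(\widehat Z^T\widetilde D^{-1}\widetilde Z+\widetilde\Omega)$ and $\hat\lambda=p^{-1}\widehat G^{-1}b$. Then
$$|\widehat G-G|\le|R|+C\Delta+p^{-1}|\widetilde\Omega-\Omega|=o_p(1).$$
So, with probability tending to one, $\mathcal G$ holds, $p|\hat\lambda|\le C$ and $p|\hat\lambda-\lambda|\le C|\widehat G-G|$. From (2.1) and (2.2),
$$Z^T(\widehat w-w^*)=-pR\hat\lambda-\widetilde\Omega\hat\lambda+\Omega\lambda,$$
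$$\widehat w-w^*=(\widetilde D^{-1}\widetilde Z-D^{-1}Z)\hat\lambda+D^{-1}Z(\hat\lambda-\lambda).$$
Substituting these into (A.2) yields
$$L(\widehat w)\le C\{p|R|^2+\Delta^2+p^{-1}|\widetilde\Omega-\Omega|^2\}.$$
The last term is zero when the factor moments are known. Otherwise it is $O(1/p)$, and $p\ge n^{s/(s+1)}$ gives $1/p\le\psi(0)\le\psi$. Hence $L(\widehat w)=O_p(\psi)$. All constants are uniform over the classes concerned. ∎
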